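# Inference under Covariate-Adaptive Randomization when the Strata Are Chosen from Baseline Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an experimenter may examine the baseline covariates, but no outcomes, before deciding how to stratify. We study the "fully saturated" Wald test of Bugni, Canay and Shaikh (2019), which is asymptotically exact when the strata and target proportions are fixed in advance. We show that an outcome-blind choice of strata can invalidate the test, even under stratified block randomization with equal proportions. For a test of $r$ restrictions, we find the worst-case limiting rejection probability exactly. It lies between the tails of the $\chi^2_{2r-1}$ and $\chi^2_{2r}$ distributions. At the 5% level it is about 11% for one restriction, exceeds 50% for ten, and tends to one. The formula yields a critical value that is valid however the design was chosen, and in the worst case no equally robust test, of any form, has the local power of the Wald test with a smaller critical value. For a single treatment, we characterize the harmless ways of selecting among finitely many stratifications, and we show that even the two-sample $t$-test can over-reject. Two simple precautions restore exactness.

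## 1 Introduction

This paper concerns tests about average treatment effects when the strata of an experiment are constructed after its baseline survey. Bugni, Canay and Shaikh (2019), henceforth BCS, regress the outcome on all treatment-by-stratum indicators. They show that the resulting Wald test is asymptotically exact once a term $\mathbb V_H$, measuring heterogeneity of the effects across strata, is added to the usual robust variance. They assume that a fixed function maps covariates into strata and that the treatment fractions converge to fixed targets. Their statistic, however, uses only the realized labels and counts, and in field experiments the design is often settled with baseline data in hand (see Bruhn and McKenzie, 2009). It is natural to ask whether anything needs to be fixed in advance, provided no outcome is consulted.

For inference conditional on the covariates, such a choice is innocuous. For the population average effect it is not, and the reason is the one that makes $\mathbb V_H$ necessary. Part of the estimation error comes from the covariate composition of the sample, and that part is already realized when the design is chosen. The design then determines how much independent noise is added to it. The standard error can therefore be small in just those samples in which the realized part is large.

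We first measure the damage. We allow the strata and the treatment fractions to be arbitrary functions of the baseline data, subject to overlap and to there being $o(n)$ strata. Our main result is the exact worst-case null distribution of the Wald statistic. Up to one degree of freedom, *choosing the design doubles the degrees of freedom*. The bound is approached by rules that keep equal allocation and only decide which binary covariates to stratify on.

We then consider remedies. If the proportions may have been chosen from the data, the larger critical value cannot be avoided by switching to another test. If only the strata were chosen, from a known finite list, it suffices to saturate the regression in all the stratifications on the list. We also show that a rule for selecting strata is harmless exactly when it does not respond to perturbations of order $n^{-1/2}$ in the covariate distribution.

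In the limit theory for covariate-dependent strata that we know of, the variance given the covariates converges to a constant. This is the case for matched pairs and fine stratification (Bai, Romano and Shaikh, 2022; Cytrynbaum, 2021), from which we borrow the division of the error into a covariate part and a conditionally normal part. Tabord-Meehan (2023) chooses strata from a separate first wave. Bai (2022) and Cytrynbaum (2026) compare general covariate-dependent designs by their mean squared error, which does not reveal the effect studied here.

The closest work mathematically is Proschan and Hunsberger (1995), who maximize the conditional error of a one-sided test when the sample size is revised using interim outcomes. We take that idea from them, and for $r=1$ our Gaussian problem is the two-sided version of theirs. Graf and Bauer (2011) and Graf et al. (2014) extend their calculation to allocation ratios and to treatment-control comparisons with several arms, and Żebrowska, Posch and Magirr (2016) to blinded interim data. Lu and Ding (2025) study the strategic choice of regression controls. In each of these papers the choice uses outcomes. To our knowledge, the failure under a choice based on baseline covariates alone, the sharp bound for Wald tests, and the characterization of harmless rules are new.

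Section 2 introduces the framework. Section 3 derives the worst case, and Section 4 treats tests that do not require knowledge of the rule. Section 5 specializes to a single treatment, and Section 6 draws practical conclusions. Proofs are collected in the Appendix.

## 2 Setup and Notation

There are treatments $a=1,\dots,K$ and a control $a=0$. The vectors $(Y_i(0),\dots,Y_i(K),Z_i)$, $1\le i\le n$, of potential outcomes and baseline covariates are i.i.d. with distribution $Q$. Unit $i$ receives $A_i$, and $Y_i=Y_i(A_i)$ is observed. Define
$$\mu_a=E[Y_i(a)],\qquad m_a(Z_i)=E[Y_i(a)|Z_i]-\mu_a,\qquad \sigma_a^2(Z_i)=\operatorname{Var}[Y_i(a)|Z_i].$$
Omitting the index $a$ denotes the column vector over $a=0,\dots,K$.

Let $\theta=(\mu_a-\mu_0:1\le a\le K)$. We test $H_0:\Psi\theta=c$ at level $\alpha\in(0,1)$, where $\Psi$ is $r\times K$ with rank $r$. Write $\Psi\theta=\Gamma\mu$. The columns $\gamma_0,\dots,\gamma_K$ of $\Gamma$ sum to zero, and every rank-$r$ matrix with this property arises from some $\Psi$.

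We let $Q$ range over a class $\mathbf Q$, which may be a singleton.

**Assumption 2.1.** For each $a$, $(Y_i(a)-\mu_a)^2$ is uniformly integrable over $\mathbf Q$, and $\inf_{Q\in\mathbf Q}E[\sigma_a^2(Z_i)]>0$.

A *design* consists of stratum labels $S_1,\dots,S_n$ and counts $n_a(s)$ that sum over $a$ to the stratum size $n(s)$. A *rule* produces a design for each $n$.

**Assumption 2.2.**

(a) The design is a measurable function of $Z^{(n)}=(Z_1,\dots,Z_n)$ and a random element $U$ independent of the sample.

(b) Given the sample and $U$, all assignments that give treatment $a$ to $n_a(s)$ units of stratum $s$, for every $(a,s)$, are equally likely.

(c) There are constants $\underline\pi>0$ and $L_n=o(n)$ such that, with probability tending to one uniformly over $\mathbf Q$, at most $L_n$ strata are nonempty and $n_a(s)\ge\underline\pi\, n(s)$ for all $(a,s)$.

The label $S_i$ may depend on the covariates of all units, and nothing is required to converge.

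**Example 2.1** *(Selection from a Menu).* Candidate $j\in\{1,\dots,N\}$ consists of a function $S^j$ with finite range and positive proportions $\pi^j_a$ summing to one. It sets $S_i=S^j(Z_i)$ and $n_a(s)=\lfloor\pi_a^jn(s)\rfloor$ for $a\ge1$. A *menu rule* uses candidate $J_n=J_n(Z^{(n)},U)$. With $N=1$ this is stratified block randomization as in BCS. Assumption 2.2 holds for every fixed $Q$. ∎

**Example 2.2** *(Clustering).* The strata may be formed by $k$-means, by a tree fitted to a baseline outcome, or by hand. With equal allocation, Assumption 2.2 holds if there are $o(n)$ strata, each with at least $K+1$ units. ∎

Let $\hat p(s)=n(s)/n$ and $\hat\pi_a(s)=n_a(s)/n(s)$. Let $\bar Y_a(s)$ and $\hat\sigma^2_a(s)$ be the mean and variance, with divisor $n_a(s)$, of the outcomes in cell $(a,s)$. The saturated estimator of $\Psi\theta$ is $\Gamma\hat\mu$, where $\hat\mu=\sum_s\hat p(s)\bar Y(s)$. The statistic of BCS is
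$$T_n=n(\Gamma\hat\mu-c)'\hat V_n^{-1}(\Gamma\hat\mu-c),$$
where
$$\hat V_n=\Gamma\sum_s\hat p(s)\left[(\bar Y(s)-\hat\mu)(\bar Y(s)-\hat\mu)'+\operatorname{diag}\left(\frac{\hat\sigma_a^2(s)}{\hat\pi_a(s)}\right)\right]\Gamma' .$$
In their notation, $\hat V_n=\Psi(\hat{\mathbb V}_H+\hat{\mathbb V}_{\rm hc})\Psi'$. Their test rejects when $T_n>\chi^2_{r,1-\alpha}$.

## 3 The "Fully Saturated" Test under an Arbitrary Rule

We begin by describing the possible limits of $T_n$. The part of the error that is realized at baseline, and its variance, are
$$H_n=\frac1{\sqrt n}\sum_{i}\Gamma m(Z_i),\qquad \Sigma(Q)=\operatorname{Var}[\Gamma m(Z_i)].$$
Let $\bar m(s)$ be the average of $m(Z_i)$ over the units in stratum $s$, and let $d_i=m(Z_i)-\bar m(S_i)$. The variance contributed by the design is
$$\Omega_n=\Gamma\,\frac1n\sum_i\left[\operatorname{diag}\left(\frac{d_{ia}^2+\sigma_a^2(Z_i)}{\hat\pi_a(S_i)}\right)-d_id_i'\right]\Gamma' .$$

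**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $Q_n\in\mathbf Q$. Every subsequence has a further subsequence along which $\Sigma(Q_n)\to\Sigma$ and, under $Q_n$,*
$$\big(H_n,\ \Omega_n,\ \sqrt n\,\Gamma(\hat\mu-\mu),\ \hat V_n\big)\overset d\to\big(H,\ \Omega,\ H+\Omega^{1/2}\xi,\ \Sigma+\Omega\big).$$
*Here $H\sim N(0,\Sigma)$, the random matrix $\Omega$ is almost surely positive definite, and $\xi\sim N(0,I_r)$ is independent of $(H,\Omega)$.*

For a menu rule and fixed $Q$, the law of large numbers applied to each candidate gives $\Omega_n=\Omega^{J_n}+o_P(1)$, where
$$\Omega^j=\Gamma\,E\left[\operatorname{diag}\left(\frac{\operatorname{Var}[Y_i(a)|S^j(Z_i)]}{\pi_a^j}\right)-\operatorname{Var}[m(Z_i)|S^j(Z_i)]\right]\Gamma'.\tag{1}$$

**Remark 3.1.** The limiting error has mean zero and variance $E[\Sigma+\Omega]$, so its first two moments show nothing wrong. If $H$ and $\Omega$ are independent, the null limit of $T_n$ is $\chi_r^2$. In particular, the test is exact under every rule when the covariates do not predict the effects being tested, so that $\Sigma=0$. ∎

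To describe the worst case, let $\zeta$ and $\xi$ be independent $N(0,I_r)$ vectors. For $\kappa>0$ define
$$q_\kappa(x)=\sup_{0\le\rho\le1}P\Big\{\big(\rho x+\sqrt{1-\rho^2}\,\xi_1\big)^2+\xi_2^2+\dots+\xi_r^2>\kappa\Big\},\qquad G_r(\kappa)=E[q_\kappa(|\zeta|)].$$
Taking $\rho=1$ for the lower bound and using the Cauchy–Schwarz inequality for the upper bound gives
$$P\{\chi^2_{2r-1}>\kappa\}\le G_r(\kappa)\le P\{\chi^2_{2r}>\kappa\}.\tag{2}$$

**Theorem 3.2.** *Fix $r\ge1$ and $\kappa>0$.*

*(a) Under Assumptions 2.1 and 2.2,*
$$\limsup_{n\to\infty}\ \sup_{Q\in\mathbf Q:\,\Psi\theta=c}P\{T_n>\kappa\}\le G_r(\kappa).$$

*(b) For every $\delta>0$ there are $K$, a matrix $\Psi$ of rank $r$, a fixed $Q$ satisfying Assumption 2.1 and $H_0$, and a menu rule such that $\lim_nP\{T_n>\kappa\}>G_r(\kappa)-\delta$. The rule uses equal allocation and only selects the binary covariates on which to stratify.*

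*(c) The inequality in (b) can also be achieved by a menu rule that holds the strata fixed and selects the proportions as a function of the stratum sizes.*

The rule in (c) satisfies the exogeneity condition of BCS, their Assumption 2.2(a). Their requirement that the treatment fractions converge therefore cannot be dropped. Table 1 evaluates (2).

| $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Lower bound on worst-case size (%) | 5.0 | 11.2 | 16.7 | 27.1 | 50.2 |
| Upper bound on worst-case size (%) | 14.7 | 20.0 | 25.2 | 35.2 | 56.7 |
| Usual critical value $\chi^2_{r,.95}$ | 3.84 | 5.99 | 7.81 | 11.07 | 18.31 |
| Safe critical value $\chi^2_{2r,.95}$ | 5.99 | 9.49 | 12.59 | 18.31 | 31.41 |

*Table 1: The nominal 5% test. Section 5 refines the first column.*

The construction in (b) chooses $K$ and $\Psi$ to be unfavorable. For a prescribed $\Psi$ with $r\ge2$, we do not determine the worst case. The next example shows that it also tends to one for the usual joint test.

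**Example 3.1.** Let $\Psi=I_K$ and $c=0$, with equal allocation. Let $Z$ be uniform on $\{-1,1\}^K$, $Y(0)=\eta\varepsilon_0$ and $Y(a)=Z_a+\eta\varepsilon_a$. Here and below, $\eta>0$ and the $\varepsilon_a$ are independent standard normal variables, independent of $Z$. Stratify on covariate $a$ if and only if $|n^{-1/2}\sum_iZ_{ia}|>1$.

By Theorem 3.1 and (1), as $\eta\to0$ the limit law of $T_n$ tends to that of a sum of $K$ i.i.d. terms. The $a$th term is $\zeta_a^2$ if $|\zeta_a|>1$, and $(\zeta_a+\sqrt K\xi_a)^2/(K+1)$ otherwise. Its variance is bounded in $K$, and its mean is
$$1+\frac K{K+1}E[(1-\zeta_1^2)_+]\ \to\ 1.48\ldots$$
Since $\chi^2_{K,1-\alpha}/K\to1$, the limiting null rejection probability is arbitrarily close to one for large $K$ and sufficiently small $\eta$. ∎

**Remark 3.2.** Under a menu rule, the "strata fixed effects" estimator differs from the saturated estimator by $O_P(1/n)$, because the fractions $\hat\pi_a(s)$ agree across strata to that order. Parts (b) and (c) and Example 3.1 thus apply to the corrected fixed effects test of BCS as well. ∎

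## 4 Inference without Knowledge of the Rule

An analyst often knows which design was used, but not which design would have been used with other baseline data. Define
$$\kappa^*_{r,\alpha}=\inf\{\kappa>0:G_r(\kappa)\le\alpha\}.$$
By (2), $\chi^2_{2r-1,1-\alpha}\le\kappa^*_{r,\alpha}\le\chi^2_{2r,1-\alpha}$. Using this critical value sacrifices power when the design was in fact fixed in advance. One might hope that a different test, such as a resampling test, would recover some of it. Part (b) below shows that no valid test recovers the power of any smaller critical value.

**Theorem 4.1.** *(a) Under Assumptions 2.1 and 2.2, the test $I\{T_n>\kappa^*_{r,\alpha}\}$ has limiting size at most $\alpha$, uniformly over $\mathbf Q$.*

*(b) Let $0<\kappa<\kappa^*_{r,\alpha}$. There are $K$, a matrix $\Psi$ of rank $r$, a distribution $Q$ satisfying Assumption 2.1 and $H_0$, and a menu rule with the following property. Let $\phi_n$ be any $[0,1]$-valued functions of the observed data such that*
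$$\liminf_{n\to\infty}\big(E[\phi_n]-P\{T_n>\kappa\}\big)\ge0\tag{3}$$
*under each fixed candidate on the menu and each sequence of alternatives contiguous to $Q$. Then $\liminf_nE[\phi_n]>\alpha$ under $Q$ and the menu rule.*

The menu in (b) varies the proportions. When only the strata vary and the menu is known, there is a remedy that costs nothing asymptotically.

**Theorem 4.2.** *Let $Q$ satisfy Assumption 2.1, and consider any menu rule whose candidates have common proportions $\pi_a$. Compute $\hat\mu$, $\hat V_n$ and $T_n$ using the strata $S^\vee=(S^1,\dots,S^N)$. Let $\Omega^\vee$ be (1) evaluated at $S^\vee$. Then*
$$\sqrt n\,\Gamma(\hat\mu-\mu)\overset d\to N(0,\Sigma+\Omega^\vee),\qquad \hat V_n\overset P\to\Sigma+\Omega^\vee .$$
*Hence $T_n\overset d\to\chi_r^2$ under $H_0$. Moreover, $\Omega^\vee\preceq\Omega^j$ for every $j$.*

This extends to selected strata the principle that full adjustment for the stratification variables makes the limit free of the assignment mechanism (BCS; Ye et al., 2023).

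## 5 The Case of a Single Treatment

Let $K=r=1$ and $\Psi=1$, and let every candidate treat the same proportion $\pi$. Write $z$ for the $1-\alpha/2$ standard normal quantile, and $t_n=\sqrt n(\hat\mu_1-\hat\mu_0-\theta)/\hat V_n^{1/2}$. Our examples have the form
$$Y(1)=\pi f(Z)+g(Z)+\eta\varepsilon_1,\qquad Y(0)=-(1-\pi)f(Z)+g(Z)+\eta\varepsilon_0,\tag{4}$$
with $E[f(Z)]=0$. Then $\theta=0$ and $H_n=n^{-1/2}\sum_if(Z_i)$. The identity
$$\frac{x_1^2}{\pi}+\frac{x_0^2}{1-\pi}-(x_1-x_0)^2=\frac{((1-\pi)x_1+\pi x_0)^2}{\pi(1-\pi)}$$
reduces (1) to
$$\Omega^j=\frac{E[\operatorname{Var}[g(Z)|S^j(Z)]]+\eta^2}{\pi(1-\pi)}.\tag{5}$$

Restricting $\rho$ to $\{0,1\}$ shows that $G_1(z^2)\ge2\alpha-\alpha^2$, which is 9.75% when $\alpha=5\%$. Numerical integration gives $G_1(z^2)\approx11.2\%$.

**Example 5.1** *(One Cut Point).* Let $Z=(X,W)$, with $X$ a random sign and $W$ an independent uniform variable on $[0,1]$. Take $f=X$ and $g=M\cdot I\{W\le1/2\}$. Form two strata by cutting $W$ at $w\in[1/2,3/4]$. The expected conditional variance in (5) is $(M^2/2)(1-1/(2w))$, which ranges over $[0,M^2/6]$. For small $\eta$ and large $M$, any finite list of positive values of $\Omega^j$ is thus obtained from a list of cut points. By Lemma C.3(b), $G_1(\kappa)$ is approached with one treatment, two strata and any $\pi$. ∎

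The rules that approach the bound are tailored to $Q$. Ordinary rules can fail too, although by less.

**Example 5.2** *(The Largest Site).* Units come from three equally likely sites. The site that is largest in the sample forms one stratum, and the other two are pooled. Let $f$ be the standardized indicator of site 1, and let $g=Mf$. In the limit, site 1 is largest when $|H'|<\sqrt3H$, where $H'$ is the standardized difference between the other two counts and is independent of $H$. As $\eta\to0$ and $M\to\infty$, the limiting rejection probability tends to
$$P\{H>z,\ |H'|<\sqrt3H\}+\tfrac23\alpha,$$
which is 5.8% when $\alpha=5\%$. ∎

The next theorem identifies the rules that need no correction.

**Theorem 5.1.** *Fix a covariate distribution $P_Z$ and a menu rule whose candidates generate distinct partitions modulo $P_Z$-null sets. The following are equivalent.*

*(i) $t_n\overset d\to N(0,1)$ for every $Q$ that satisfies Assumption 2.1 and has covariate distribution $P_Z$.*

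*(ii) For every $j$ and every bounded $f$ with $\int f\,dP_Z=0$, the probability of $\{J_n=j\}$ changes by $o(1)$ when $dP_Z$ is replaced by $(1+f/\sqrt n)\,dP_Z$.*

*Condition (ii) also implies $T_n\overset d\to\chi^2_r$ under $H_0$ for any $K$ and $\Psi$.*

**Remark 5.1.** By contiguity, (ii) holds if one candidate is selected with probability tending to one. It fails for a rule that selects according to the sign of a nondegenerate sample average when the population average is zero. As with model selection (Leeb and Pötscher, 2005), the difficulty arises at close calls. On the other hand, (ii) holds for *every* $P_Z$ if the rule sees only a random subsample of $b_n=o(n)$ units, since the two laws of that subsample are within $O(\sqrt{b_n/n})$ in total variation. ∎

Bugni, Canay and Shaikh (2018) show that the two-sample $t$-test is conservative under stratified block randomization with fixed strata. It may therefore seem a safe fallback. Let $t_n^u$ be the difference in means divided by its usual heteroskedasticity-robust standard error.

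**Theorem 5.2.** *The supremum of $\limsup_nP\{|t_n^u|>z\}$, over all $Q$ satisfying Assumption 2.1 with $\theta=0$ and all menu rules with proportion $\pi$, equals*
$$\sup_{0<t<1}P\{\max(|B(t)|,|B(1)|)>z\}>\alpha,$$
*where $B$ is standard Brownian motion. It is approached by rules that only decide whether to stratify on one binary covariate.*

## 6 Implications for Empirical Practice

Keeping outcomes out of the design stage is not enough to justify the usual tests about population effects. When the stratification cannot be specified before the baseline survey, we recommend listing the candidates and taking one of two precautions. The first is to select among them using only a small random part of the baseline sample; all units may then be enrolled and analyzed. The second is to hold the proportions fixed and saturate the regression in every stratification that was considered, provided the resulting cells are not too small.

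If neither precaution was taken and the choice may have been a close call, comparing $T_n$ with $\chi^2_{2r,1-\alpha}$ is valid whatever rule was used. This correction will often be conservative, but as a universal guarantee it wastes at most one degree of freedom. The concern is greatest for joint tests involving many treatments whose effects vary with the covariates.

## Appendix A: Additional Notation

Let $\mathcal G_n=\sigma(Z^{(n)},U)$, and define
$$e_{ia}=Y_i(a)-\mu_a-m_a(Z_i),\qquad u_{ia}=d_{ia}+e_{ia},\qquad g_i(a)=\gamma_au_{ia}/\hat\pi_a(S_i).$$
Given $\mathcal G_n$, the vectors $e_i$ are independent, have mean zero, and are independent of the assignment. For $x\in\mathbb R^r$ and positive definite $\Lambda$, let
$$F(x,\Lambda)=P\{(x+\Lambda^{1/2}\xi)'(I_r+\Lambda)^{-1}(x+\Lambda^{1/2}\xi)>\kappa\}.$$
This function is jointly continuous.

We use three facts repeatedly. First, for positive $\pi_a$ summing to one, the Cauchy–Schwarz inequality gives
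$$\operatorname{diag}(x_a^2/\pi_a)-xx'\succeq0.\tag{A-1}$$
Second, let $E_j$ denote expectation when candidate $j$ is always used. For any nonnegative function $h$ of the data, a menu rule satisfies
$$E[h]=\sum_jE_j[h\,I\{J_n=j\}]\le\sum_jE_j[h].\tag{A-2}$$
Third, we use Le Cam's third lemma (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6). If $(X_n,dP_n'/dP_n)\overset d\to(X,L)$ under $P_n$ and $E[L]=1$, then under $P'_n$ the law of $X_n$ converges to the measure $C\mapsto E[I\{X\in C\}L]$.

## Appendix B: Proofs of the Main Theorems

### B.1 Proof of Theorem 3.1

On the event where Assumption 2.2(c) fails, replace the design by a single stratum with nearly equal counts. After decreasing $\underline\pi$ if necessary, we may thus assume that its bounds hold surely. Since $\hat\mu_a=n^{-1}\sum_iI\{A_i=a\}Y_i(a)/\hat\pi_a(S_i)$,
$$\sqrt n\,\Gamma(\hat\mu-\mu)=H_n+R_n,\qquad R_n=n^{-1/2}\sum_ig_i(A_i).$$

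*Step 1: independent assignments.* Let $A_i^*$ be as in Lemma C.2, and put $R_n^*=n^{-1/2}\sum_ig_i(A_i^*)$ and $D_{ia}=I\{A_i=a\}-I\{A^*_i=a\}$. Condition on $\mathcal G_n$. The $D_{ia}$ have mean zero, are exchangeable within strata, and are independent across strata. The $d_{ia}$ sum to zero within each stratum. Hence, for distinct units $k,l$ of stratum $s$,
$$E\Big[\Big(\sum_{i:S_i=s}d_{ia}D_{ia}\Big)^2\Big|\mathcal G_n\Big]=E[D_{ka}^2-D_{ka}D_{la}|\mathcal G_n]\sum_{i:S_i=s}d_{ia}^2\le2E[D_{ka}^2|\mathcal G_n]\sum_{i:S_i=s}d_{ia}^2.$$
The terms $e_{ia}D_{ia}$ are conditionally uncorrelated across $i$ and have mean zero. Lemmas C.1 and C.2 now give, for a constant $C$,
$$E|R_n-R_n^*|^2\le\frac Cn\sum_{i,a}E\big[n(S_i)^{-1/2}(d_{ia}^2+e_{ia}^2)\big]\to0.$$

*Step 2: conditional normality.* Given $\mathcal G_n$, the $g_i(A_i^*)$ are independent. Their means $\Gamma d_i$ sum to zero, and their average covariance is $\Omega_n$. By Lemma C.1, $\Omega_n$ is bounded in $L^1$ and the conditional Lindeberg sums tend to zero in $L^1$. The characteristic function estimate in the Lindeberg–Feller theorem therefore gives, for every $t\in\mathbb R^r$,
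$$E[e^{\mathrm it'R_n^*}|\mathcal G_n]-e^{-t'\Omega_nt/2}\overset P\to0.$$
Pass to a subsequence along which $\Sigma(Q_n)\to\Sigma$ and $(H_n,\Omega_n)\overset d\to(H,\Omega)$. The Lindeberg–Feller theorem gives $H\sim N(0,\Sigma)$. Since $(H_n,\Omega_n)$ is $\mathcal G_n$-measurable, the last display and Step 1 imply
$$(H_n,\Omega_n,R_n)\overset d\to(H,\Omega,\Omega^{1/2}\xi),$$
with $\xi$ independent of $(H,\Omega)$. By (A-1), $\Omega_n\succeq\Gamma\operatorname{diag}(n^{-1}\sum_i\sigma_a^2(Z_i))\Gamma'$. Assumption 2.1 thus makes $\Omega$ positive definite.

*Step 3: the variance estimator.* Let $\bar u_a(s)$ be the mean of $u_{ia}$ in cell $(a,s)$, so that $\bar Y(s)=\mu+\bar m(s)+\bar u(s)$. The variance formula for sampling without replacement and Lemma C.1 give
$$E\sum_s\hat p(s)\bar u_a(s)^2\le\frac1{\underline\pi n}\sum_iE\Big[\frac{d_{ia}^2+e_{ia}^2}{n(S_i)}\Big]\to0.\tag{B-1}$$
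By (B-1), the Cauchy–Schwarz inequality, and the between-within decomposition of the sample covariance of the $m(Z_i)$,
$$\sum_s\hat p(s)(\bar Y(s)-\hat\mu)(\bar Y(s)-\hat\mu)'=\operatorname{Var}[m(Z_1)]-\frac1n\sum_id_id_i'+o_P(1).$$
Next,
$$\sum_s\hat p(s)\frac{\hat\sigma_a^2(s)}{\hat\pi_a(s)}=\frac1n\sum_i\frac{I\{A_i=a\}u_{ia}^2}{\hat\pi_a(S_i)^2}-\sum_s\hat p(s)\frac{\bar u_a(s)^2}{\hat\pi_a(s)}.$$
The last term is $o_P(1)$ by (B-1). In the first term, replacing $A_i$ by $A_i^*$ costs $o(1)$ in $L^1$, by Lemmas C.1 and C.2. The summands are then conditionally independent. Truncation, justified by Lemma C.1, and Chebyshev's inequality show that their average is within $o_P(1)$ of its conditional mean,
$$\frac1n\sum_i\frac{d_{ia}^2+\sigma_a^2(Z_i)}{\hat\pi_a(S_i)}.$$
Adding the two parts gives $\hat V_n=\Sigma(Q_n)+\Omega_n+o_P(1)$. ∎

### B.2 Proof of Theorem 3.2

*Part (a).* Choose null distributions $Q_n$ and a subsequence along which the limit superior is attained and the conclusion of Theorem 3.1 holds. Enlarging the probability space if $\Sigma$ is singular, write $H=\Sigma^{1/2}\zeta$, with $\zeta\sim N(0,I_r)$ and $\xi$ independent of $(\zeta,\Omega)$. Then $T_n\overset d\to T=|M(\zeta',\xi')'|^2$, where
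$$M=(\Sigma+\Omega)^{-1/2}\,[\Sigma^{1/2},\ \Omega^{1/2}]$$
satisfies $MM'=I_r$. Since $\Omega$ is positive definite, $P\{T=\kappa\}=0$. Lemma C.3(a) gives $P\{T>\kappa|\zeta,\Omega\}\le q_\kappa(|\zeta|)$. Now take expectations.

*Part (b).* Take $\Lambda_1,\dots,\Lambda_N$ and $j(\cdot)$ from Lemma C.3(b). Repeating an entry if necessary, assume $N\ge2$. Write $\Lambda_j=\sum_{k=1}^rh_{jk}h_{jk}'$.

Use $K+1=2Nr$ arms indexed by $(j,k,\pm)$, one of which is named the control, and set $\gamma_{(j,k,\pm)}=\pm h_{jk}$. These columns sum to zero and span $\mathbb R^r$. Let $\Gamma^+=\Gamma'(\Gamma\Gamma')^{-1}$ and $c=0$. Let $Z=(X,W)$ be uniform on $\{-1,1\}^r\times\{-1,1\}^N$. For $a=(j,k,\pm)$, set
$$Y(a)=(\Gamma^+X)_a+\frac{W_j}{\sqrt{2(K+1)}}+\eta\varepsilon_a .$$
Then $H_0$ holds and $\Gamma m(Z)=X$. Hence $\Sigma=I_r$, and $H_n=n^{-1/2}\sum_iX_i$ is known at baseline.

Candidate $j$ uses equal allocation and stratifies on all covariates except $W_j$. By (1),
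$$\Omega^j=\Lambda_j+\eta^2(K+1)\Gamma\Gamma'.$$
Let $J_n=j(H_n)$. Since $j(\cdot)$ is continuous almost everywhere, Theorem 3.1 gives
$$P\{T_n>\kappa\}\to E[F(\zeta,\Omega^{j(\zeta)})].\tag{B-2}$$
By continuity of $F$, this exceeds $G_r(\kappa)-\delta$ for small $\eta$.

*Part (c).* Keep the same arms and $\Gamma$. Let $Z=X$, always stratify on $X$, and set $Y(a)=(\Gamma^+X)_a+\eta\varepsilon_a$. Candidate $j$ gives proportion $2\eta^2$ to each arm $(j,k,\pm)$ and divides the remainder equally among the other arms. Then
$$\Omega^j=\eta^2\sum_a\gamma_a\gamma_a'/\pi_a^j=\Lambda_j+O(\eta^2).$$
The choice $J_n=j(H_n)$ depends only on the stratum sizes, and (B-2) applies again. ∎

### B.3 Proof of Theorem 4.1

*Part (a).* As $\kappa'\downarrow\kappa$, each probability in the definition of $q_{\kappa'}$ increases to its value at $\kappa$. Interchanging suprema and applying monotone convergence shows that $G_r$ is right-continuous. Hence $G_r(\kappa^*_{r,\alpha})\le\alpha$, and Theorem 3.2(a) applies.

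*Part (b).* Since $G_r(\kappa)>\alpha$, the construction for Theorem 3.2(c) gives $Q$ and a menu rule with $\lim_nP\{T_n>\kappa\}>\alpha$. By (A-2), it suffices to show that under $Q$
$$E_j[(1-\phi_n)I\{T_n>\kappa\}]\to0\quad\text{for each }j.\tag{B-3}$$
We adapt the argument of Birnbaum (1955) and Stein (1956) for convex acceptance regions.

Fix $j$. Let $V=I_r+\Omega^j$ and $\Delta_n=V^{-1/2}\sqrt n\,\Gamma\hat\mu$. Under $Q$ and candidate $j$, $\Delta_n\overset d\to N(0,I_r)$ and $T_n=|\Delta_n|^2+o_P(1)$.

For $t\ne0$ put $v=V^{-1/2}t$. Define $Q_n$ by giving $X$ the probabilities $2^{-r}(1+v'x/\sqrt n)$ and adding $\eta^2\gamma_a'v/(\pi^j_a\sqrt n)$ to $Y(a)$. These distributions are contiguous to $Q$. They are alternatives, because $\sqrt n\,\Gamma\mu(Q_n)=Vv\ne0$. The assignment probabilities cancel from the likelihood ratio of the observed data, whose logarithm under $Q$ is
$$\sum_i\left[\log\Big(1+\frac{v'X_i}{\sqrt n}\Big)+\frac{\gamma_{A_i}'v\,\eta\varepsilon_{iA_i}}{\pi^j_{A_i}\sqrt n}-\frac{\eta^2(\gamma_{A_i}'v)^2}{2n(\pi^j_{A_i})^2}\right]=v'(H_n+R_n)-\frac{v'Vv}2+o_P(1).$$
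Here we used $d_i=0$ and $\hat\pi_a(s)\overset P\to\pi_a^j$. The right side equals $t'\Delta_n-|t|^2/2+o_P(1)$.

Take any subsequence along which $(\Delta_n,1-\phi_n)\overset d\to(\Delta,\psi)$ under $Q$. By (3) and Le Cam's third lemma, for all $t\ne0$,
$$E[\psi e^{t'\Delta}]\le E[I\{|\Delta|^2\le\kappa\}e^{t'\Delta}]\le e^{|t|\sqrt\kappa}.$$
Put $t=\lambda w$ with $|w|=1$ and let $\lambda\to\infty$. It follows that $\psi=0$ almost surely on $\{w'\Delta>\sqrt\kappa\}$. Countably many such half-spaces cover $\{|\Delta|^2>\kappa\}$. Thus $E[\psi I\{|\Delta|^2>\kappa\}]=0$, which proves (B-3). ∎

### B.4 Proof of Theorem 4.2

Generate the assignment in two stages. First draw the treatment counts in the cells of $S^\vee$, absorbing the randomness needed into $U$. Given these counts, all compatible assignments are equally likely, because $S^\vee$ refines the selected strata.

Given the covariates and $J_n$, the counts are hypergeometric. The treatment fractions in each cell of positive probability therefore converge in probability to $\pi_a$. Thus $S^\vee$ and these counts form a design satisfying Assumption 2.2, for which $\Omega_n\overset P\to\Omega^\vee$. Theorem 3.1 gives the limits.

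Finally, let $x=E[m(Z)|S^\vee]-E[m(Z)|S^j]$. The law of total variance and (A-1) give
$$\Omega^j-\Omega^\vee=\Gamma E[\operatorname{diag}(x_a^2/\pi_a)-xx']\Gamma'\succeq0.\tag{B-4}$$
∎

### B.5 Proof of Theorem 5.1

Consider the following condition.

(iii) For every bounded $f$ with mean zero and variance one, every subsequential limit $(J,H)$ of $(J_n,n^{-1/2}\sum_if(Z_i))$ has independent components.

*(ii) is equivalent to (iii).* Consider such a subsequence. By Le Cam's third lemma, the probability of $\{J_n=j\}$ under $(1+\lambda f/\sqrt n)\,dP_Z$ converges to the entire function
$$\psi_j(\lambda)=E[I\{J=j\}e^{\lambda H-\lambda^2/2}].$$
By uniqueness of moment generating functions, all the $\psi_j$ are constant if and only if $J$ and $H$ are independent.

*(iii) implies (i) and the last assertion.* Condition (iii) says that the covariance of $I\{J_n=j\}$ and $\exp(\mathrm i\,n^{-1/2}\sum_if(Z_i))$ tends to zero for every bounded mean-zero $f$. This extends to square-integrable $f$ by approximation in $L^2(P_Z)$. Taking $f=t'\Gamma m$ for each $t\in\mathbb R^r$ shows that $H$ and $\Omega=\Omega^J$ are independent in Theorem 3.1. Given $\Omega$, the limiting error is then $N(0,\Sigma+\Omega)$, as required.

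*(i) implies (iii).* Fix $f$ and a subsequence with limit $(J,H)$. On the finite-dimensional space of functions of $S^\vee$, the conditional expectations given the $S^j$ are distinct orthogonal projections. The quadratic forms $g\mapsto E[\operatorname{Var}[g|S^j]]$ are therefore distinct, and we may choose $g$ at which their values are pairwise different.

Use the model (4) with this $f$ and $g$. By Theorem 3.1, $t_n$ converges along the subsequence to $(H+\sqrt{\Omega^J}\xi)/\sqrt{1+\Omega^J}$. The moment generating function of this limit is
$$e^{\lambda^2/2}\sum_j\psi_j\big(\lambda/\sqrt{1+\Omega^j}\big).$$
By (i), the sum equals one for all $\lambda$ and all $\eta>0$.

The law of $(J,H)$ does not depend on $\eta$. By (5), $1+\Omega^j=w_j+x$, where the $w_j>0$ are distinct and $x=\eta^2/(\pi(1-\pi))$. Differentiating $k\ge1$ times at $\lambda=0$ gives
$$\sum_j\psi_j^{(k)}(0)\,(w_j+x)^{-k/2}=0\quad\text{for all }x>0.$$
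Suppose some coefficient is nonzero, and let $w$ be the smallest $w_j$ with a nonzero coefficient. After the zero terms are deleted, the identity extends analytically to $x>-w$. Its left side diverges as $x\downarrow-w$, a contradiction. Hence every $\psi_j$ is constant. ∎

### B.6 Proof of Theorem 5.2

Let $V_u=\operatorname{Var}[Y(1)]/\pi+\operatorname{Var}[Y(0)]/(1-\pi)$. Under a fixed candidate, $n_a(s)/\sum_{s'}n_a(s')=\hat p(s)+O(1/n)$. The difference in means is therefore $\hat\mu_1-\hat\mu_0+O_P(1/n)$. By the law of large numbers within cells, $n$ times its squared standard error converges in probability to $V_u$. By (A-2), both statements hold under a menu rule. The subsequential limits of $t_n^u$ are thus of the form $(H+\sqrt{\Omega}\,\xi)/\sqrt{V_u}$.

Rescale so that $V_u=1$, and put $t=\Sigma\in[0,1)$. For a single stratum, (1) equals $1-t$. The refinement inequality (B-4) then gives $\Omega\le1-t$. For $|h|\le z$, the probability $P\{|h+\sqrt\omega\xi|>z\}$ is nondecreasing in $\omega$. The limiting rejection probability is therefore at most
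$$P\{|H|>z\}+P\{|H|\le z,\ |H+\sqrt{1-t}\,\xi|>z\}=P\{\max(|B(t)|,|B(1)|)>z\}.$$
This equals $\alpha$ at $t=0$ and exceeds $\alpha$ for $0<t<1$.

For sharpness, let $Z=(X,W)$ consist of two independent random signs. Use (4) with $f=\sqrt t\,X$ and $g=\sqrt{(1-t)\pi(1-\pi)}\,W$. Stratify on $W$ if $|H_n|>z$, and use a single stratum otherwise. As $\eta\to0$, the two values of (5) tend to $0$ and $1-t$, and $V_u\to1$. The limiting rejection probability tends to the displayed bound. ∎

## Appendix C: Auxiliary Results

In Lemmas C.1 and C.2, Assumptions 2.1 and 2.2 hold, $Q_n\in\mathbf Q$, and the bounds in Assumption 2.2(c) hold surely.

**Lemma C.1.** *Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Then the sequence $d_{\iota a}^2+e_{\iota a}^2$ is uniformly integrable, and $E[n(S_\iota)^{-1/2}(d_{\iota a}^2+e_{\iota a}^2)]\to0$.*

*Proof.* The variables $m_a(Z_\iota)$ and $\bar m_a(S_\iota)$ are the conditional expectations of $Y_\iota(a)-\mu_a$ given $(\mathcal G_n,\iota)$ and $(\mathcal G_n,S_\iota)$, respectively. Uniform square integrability is preserved by conditional expectations and by differences, which proves the first claim. For the second, note that $n(S_\iota)^{-1/2}\le1$ and
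$$E[n(S_\iota)^{-1/2}]=\frac1nE\sum_s\sqrt{n(s)}\le\sqrt{L_n/n}\to0.\qquad∎$$

The next lemma is a version of the coupling of Hájek (1960).

**Lemma C.2.** *Given $\mathcal G_n$, and independently of the potential outcomes, the assignment can be constructed together with independent variables $A_i^*\sim\hat\pi(S_i)$ so that the pairs $(A_i,A_i^*)$ are exchangeable within strata, independent across strata, and satisfy*
$$P\{A_i\ne A_i^*|\mathcal G_n\}\le\sqrt{(K+1)/n(S_i)}.$$

*Proof.* Draw the $A_i^*$, and let $n_a^*(s)$ be the resulting counts. In each stratum, remove a uniformly chosen set of $n_a^*(s)-n_a(s)$ units from each arm with a surplus. Distribute these units uniformly over the vacancies in the other arms.

The construction is invariant under permutations of the stratum. Hence the pairs are exchangeable, and the final assignment is uniform among those with the required counts. The expected number of units moved is at most
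$$\sum_aE\big[|n_a^*(s)-n_a(s)|\,\big|\,\mathcal G_n\big]\le\sum_a\sqrt{n_a(s)}\le\sqrt{(K+1)n(s)}.$$
Divide by $n(s)$. ∎

**Lemma C.3.** *(a) If $M$ is an $r\times2r$ matrix with $MM'=I_r$ and $x\in\mathbb R^r$, then $P\{|M(x',\xi')'|^2>\kappa\}\le q_\kappa(|x|)$.*

*(b) For every $\delta>0$ there are positive definite matrices $\Lambda_1,\dots,\Lambda_N$ and an almost everywhere continuous map $j:\mathbb R^r\to\{1,\dots,N\}$ such that $E[F(\zeta,\Lambda_{j(\zeta)})]>G_r(\kappa)-\delta$.*

*Proof.* (a) Write $x=|x|w$ with $|w|=1$. The map
$$\tilde M(y_0,y)=M(y_0w',y')'$$
is a linear contraction from $\mathbb R^{1+r}$ to $\mathbb R^r$. Its kernel therefore contains a unit vector $(v_0,v)$, and we may take $v_0\ge0$. Removing the component along this vector gives
$$|\tilde M(|x|,\xi)|^2\le|x|^2+|\xi|^2-(v_0|x|+v'\xi)^2.$$
Put $\rho=|v|$, so that $v_0=\sqrt{1-\rho^2}$. By rotation invariance of $\xi$, we may assume that $v'\xi=-\rho\xi_1$. The right side then equals
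$$\big(\rho|x|+\sqrt{1-\rho^2}\,\xi_1\big)^2+\xi_2^2+\dots+\xi_r^2 .$$

(b) For $0<\rho<1$ and $\lambda>0$, take $\Lambda=(\rho^{-2}-1)ww'+\lambda(I_r-ww')$. The quadratic form defining $F(x,\Lambda)$ is distributed as
$$\big(\rho|x|+\sqrt{1-\rho^2}\,\xi_1\big)^2+\frac\lambda{1+\lambda}(\xi_2^2+\dots+\xi_r^2).$$
Let $\lambda\to\infty$. By Fatou's lemma, the probability in the definition of $q_\kappa$ is lower semicontinuous in $\rho$, so the endpoints $\rho\in\{0,1\}$ do not increase the supremum. Together with (a), this gives $\sup_\Lambda F(x,\Lambda)=q_\kappa(|x|)$ for every $x$.

Since $F$ is continuous, the supremum may be taken over a countable dense set $\{\Lambda_1,\Lambda_2,\dots\}$. In particular, $q_\kappa$ is measurable. By monotone convergence, $E[\max_{j\le N}F(\zeta,\Lambda_j)]>G_r(\kappa)-\delta/2$ for some $N$. Partition a large cube into small cubes. On each small cube, let $j(\cdot)$ be an index that attains the maximum at its center, and set $j=1$ outside the large cube. By uniform continuity, the further loss is less than $\delta/2$ once the cube is large enough and the partition fine enough. ∎
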